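\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\eop}{\hspace*{\fill}$\Diamond$}

\begin{document}
\title{{\large The Order of a Stable Quadratic-Bilinear Model for an NDS with Exponential Elements}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many states a stable quadratic-bilinear time-invariant (QBTI) model needs to reproduce a networked dynamic system (NDS) with exponential elements, such as a diode circuit. Let $\rho$ be the rank of the exponents over the rationals. When the state is measured and a Lie rank condition holds, the linear part of every exact, impulse free QBTI model has at least $\rho$ zero eigenvalues, and this number is attained. For an NDS that is contractive on its operating range, an approximate model with $2\rho\log_2\log(1/\varepsilon)+O(1)$ states is constructed. It is stable at every operating point, and its output error is at most $\varepsilon$ for all times and all inputs in this range. Conversely, every such model has at least $(k/2-o(1))\log_2\log(1/\varepsilon)$ states if $k$ independent exponential sums can be read from the static input-output relation. For RC-diode networks that are actuated and measured at every node, and whose diodes form no cycle or have commensurable thermal voltages, $k=\rho$. The least order is then determined within an asymptotic factor of four. Model coefficients are not restricted in size, and the constructed models are stiff.
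\end{abstract}

\section{Introduction}

Exponential laws appear in many systems that are built from a large number of subsystems, with diode networks as a standard case. Such a system can be rewritten exactly as a quadratic-bilinear time-invariant (QBTI) system by taking the exponentials as additional states \cite{Gu2011,kga2022}. This operation is called lifting, and it is a main reason for the interest in QBTI models. On the other hand, many methods for these models need a stable linear part. This is so for balanced truncation \cite{kw2022}. It is also so for the method of Zhou and Li \cite[Assumption 5]{zl2024}, which estimates the interactions of a networked dynamic system (NDS) with QBTI subsystems from its steady-state response.

The example of \cite{zl2024} shows that lifting and stability may conflict. It is a stable circuit with two diodes, but the characteristic polynomial of its lifted model is $s^2(s+0.75)(s+3)$. The double zero is invisible in the transfer function matrix (TFM) of the linear part, and appears as a factor $1/(s_1+s_2)$ in the second generalized TFM. Can a better model avoid these zeros? If not, how large must a stable model be to follow the NDS with a given accuracy over an infinite horizon?

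For polynomial nonlinearities the conflict can be resolved. Kramer and Willcox \cite{kw2022} observe the zero eigenvalues of lifted systems, and move them by adding multiples of the algebraic relations among the lifted states. Cai and Pogudin \cite{cp2024} prove that every autonomous polynomial system has a quadratization that keeps its exponentially stable equilibria exponentially stable. Stability-preserving quadratization is used for Lyapunov analysis in \cite{cz2026}. These constructions do not apply to the relation $w=e^x$, which is not algebraic. A static obstruction is also known: Hemery and Fages \cite{hf2022} show that the functions computed at the stable equilibria of reaction networks are algebraic. As far as we know, neither the number of unavoidable zero eigenvalues nor the order needed for stable approximation has been determined.

This paper treats both questions. Let $\rho$ be the rank over the rationals of the linear forms in the exponents. With a measured state and a Lie rank condition, the least number of zero eigenvalues of an exact model is proved to be $\rho$, whatever its order and its state variables. Approximation is much cheaper than this suggests. Taking the terms of a Taylor polynomial as states costs about $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ states per exponential for an error $\varepsilon$. For a contractive NDS, we show that $2\rho\log_2\log(1/\varepsilon)+O(1)$ states suffice in total. When the exponentials are visible in the static input-output relation, we prove a lower bound with the same dependence on $\varepsilon$ for all models that are stable throughout the operating range.

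Double logarithmic rates are known in the evaluation of static functions. Our construction uses the computation of the logarithm by the arithmetic-geometric mean (AGM), due to Salamin and Brent, see \cite{bb1984}. Counting degrees to bound the cost of such computations from below goes back at least to \cite{Strassen1973,Newman1982}, and a similar rate holds for rational neural networks \cite{bnt2020}. The additions made here are a dynamic realization that is stable and uniformly accurate in time, and a lower bound that allows arbitrary feedback among the model states and grows in proportion to the number of visible exponentials. The latter needs an extension of an inequality of Coman and Poletsky \cite{cp2003} to exponential sums in several variables.

The paper is organized in the following way. Section II formulates the problem and gives two preliminary results. Exact models are studied in Section III, and stable approximate models in Section IV. Section V returns to the two-diode circuit, and Section VI lists some remaining issues. Proofs are collected in an appendix.

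Throughout, $\log$ is the natural logarithm, $\|\cdot\|$ the Euclidean norm, and $|\cdot|$ the maximum norm of a real or complex vector. The Jacobian matrix of a map $f$ is written $f'$, vertical stacking is written $col\{\cdot\}$, and $\mathbf{i}=\sqrt{-1}$. A Nash function is a real analytic function that is algebraic over the polynomials. In asymptotic statements the NDS is fixed and $\varepsilon\to0$. The letter $c$ denotes a positive constant that may change from line to line.

\section{Problem Formulation and Preliminaries}

Consider an NDS $\mathbf{\Sigma}_p$ whose subsystems may differ from each other, the $i$-th one being
\begin{displaymath}
\dot x(t,i)=A(i)x(t,i)+B_v(i)v(t,i)+B_u(i)u(t)+F(i)\left[\exp\big(L_x(i)x(t,i)+L_v(i)v(t,i)\big)-\mathbf{1}\right].
\end{displaymath}
Here the exponential acts on each element, and $\mathbf{1}$ is a vector of ones. The stacked internal inputs are given by $v(t)=\Theta x(t)$, in which $\Theta$ is the subsystem connection matrix. Elimination of $v(t)$ gives
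\begin{equation}
\dot x=f(x)+B_pu,\qquad y=C_px,\qquad f(x)=A_px+\sum_{j=1}^{N_e}g_j\left(e^{\ell_jx}-1\right),
\label{plant}
\end{equation}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^q$ and $x(0)=0$. After equal terms are merged, the real row vectors $\ell_j$ are distinct and nonzero, and the real column vectors $g_j$ are nonzero. We suppose that $N_e\geq1$, and define
\begin{displaymath}
\rho=\dim_{\mathbb{Q}}\,{\rm span}_{\mathbb{Q}}\{\ell_1,\ldots,\ell_{N_e}\}.
\end{displaymath}
A number $r>0$ is fixed. An input is called admissible if it is piecewise continuous and $\|u(t)\|\leq r$ for all $t\geq0$.

\begin{Assumption}\label{as:1}
There are a compact convex set $\mathcal{X}$, a matrix $\Pi\succ0$ and a number $\kappa>0$ such that $\Pi f'(x)+f'(x)^T\Pi\preceq-2\kappa\Pi$ on $\mathcal{X}$. The state responses to all admissible inputs stay in one compact subset of the interior of $\mathcal{X}$.
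\end{Assumption}

If $f'(0)$ is Hurwitz, this holds for all small $r$, with $\mathcal{X}$ a small ellipsoid. Under Assumption \ref{as:1} and a constant admissible input $u$, the velocity obeys $\ddot x=f'(x)\dot x$ and decays exponentially. The state thus converges to an equilibrium $x_u$, which is the only one in $\mathcal{X}$. We write $y_u=C_px_u$.

The leading example is an RC-diode network with a grounded capacitor at each node,
\begin{equation}
C_0\dot x=-G_0x-\sum_jI_j\beta_j\left(e^{\beta_j^Tx/V_j}-1\right)+B_0u .
\label{circuit}
\end{equation}
Here $C_0\succ0$ and $G_0\succeq0$ are the capacitance and conductance matrices. The $j$-th diode has incidence vector $\beta_j$, saturation current $I_j>0$ and thermal voltage $V_j>0$. Every node is supposed to be joined to ground by a path of resistors and diodes. Assumption \ref{as:1} then holds with $\Pi=C_0$ for small $r$, and for every $r$ if $G_0\succ0$.

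As in \cite{zl2024}, a QBTI model $\mathbf{\Sigma}_m$ has the form
\begin{equation}
E\dot z=Az+Bu+\Gamma_x(z\otimes z)+\Gamma_u(z\otimes u),\qquad \widehat y=Cz+Du,\qquad Ez(0)=0,
\label{model}
\end{equation}
in which $E$ is square and may be singular. Its order is $m=\dim z$. A well-posed NDS with QBTI subsystems is again of this form \cite{zl2024}, so lower bounds for (\ref{model}) also apply to networked models.

\begin{Definition}\label{def:1}
$\mathbf{\Sigma}_m$ is an \emph{exact model} if the pair $(E,A)$ is regular and impulse free, and its solution near the origin gives $\widehat y=y$ for all piecewise constant inputs of sufficiently small amplitude and duration.
\end{Definition}

\begin{Definition}\label{def:2}
$\mathbf{\Sigma}_m$ is a \emph{stable $\varepsilon$-model} if for each admissible input it has a solution on $[0,\infty)$ with the following properties.
\begin{itemize}
\item[(a)] $\|\widehat y(t)-y(t)\|\leq\varepsilon$ for all $t\geq0$.
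\item[(b)] If the input is a constant $u$, the solution converges to an equilibrium $z_u$, and $\det(sE-A_u)\neq0$ for ${\rm Re}\,s\geq0$. Here $A_u$ is the Jacobian matrix with respect to $z$ of the right side of the state equation at $(z_u,u)$.
\end{itemize}
The least order of a stable $\varepsilon$-model is denoted by $m(\varepsilon)$.
\end{Definition}

Condition (b) asks that the linear part be stable around every admissible bias of the probing signal. The objectives are to find the least number of zero eigenvalues of an exact model, and the growth of $m(\varepsilon)$.

The first preliminary result limits the static behaviour of a QBTI model.

\begin{Lemma}\label{lem:hilbert}
Consider $m$ polynomials of degree at most two in $(z,u)\in\mathbb{C}^{m}\times\mathbb{C}^q$. Let $\mathcal{Z}$ be the set of their common zeros at which their Jacobian matrix with respect to $z$ is invertible. Then the restrictions to $\mathcal{Z}$ of the polynomials of degree at most $d$ form a space of dimension at most $2^m\binom{d+q}{q}$.
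\end{Lemma}

This combines two known facts. The closure of $\mathcal{Z}$ is a union of $q$-dimensional components of the zero set, and has degree at most $2^m$ by the B\'ezout inequality \cite{Heintz1983}. The Hilbert function of a variety of pure dimension $q$ is at most its degree times $\binom{d+q}{q}$ \cite{Chardin1989}.

The second result is a form of the AGM method. For $p\geq1$ and $w>0$, put $J=2\lceil\log_2p\rceil+1$, $a_0(w)=1$, $b_0(w)=e^{-p}w$, and
\begin{equation}
a_j=\frac{a_{j-1}+b_{j-1}}{2},\quad b_j=\sqrt{a_{j-1}b_{j-1}}\quad(1\leq j\leq J),\qquad b_{J+1}=\frac{\pi}{2b_J}.
\label{agm}
\end{equation}
Define $\Lambda_p(w)=b_{J+1}(1)-b_{J+1}(w)$.

\begin{Lemma}\label{lem:agm}
Let $\gamma>0$, $\mathcal{W}=[e^{-\gamma},e^{\gamma}]$ and $p\geq\gamma+1$. Then
\begin{equation}
\max_{w\in\mathcal{W}}|\Lambda_p(w)-\log w|\leq(p+\gamma+\log4)\left[\Big(1+\tfrac14e^{2(\gamma-p)}\Big)\exp(8^{1-p})-1\right]=O(pe^{-2p}).
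\label{agmerr}
\end{equation}
Moreover, $w\Lambda_p'(w)\to1$ uniformly on $\mathcal{W}$ as $p\to\infty$.
\end{Lemma}

\section{Zero Eigenvalues of Exact Models}

We first describe a lifting that uses the algebraic relations among the exponentials. The additive group generated by the vectors $\ell_j$ is free of rank $\rho$. Let $\lambda_1,\ldots,\lambda_\rho$ be a basis of this group. Extend it to a finite list $\lambda_1,\ldots,\lambda_M$ that contains every $\ell_j$, say $\ell_j=\lambda_{i(j)}$, such that each $\lambda_i$ with $i>\rho$ is either $\lambda_{i'}+\lambda_{i''}$ or $-\lambda_{i'}$ with $i',i''<i$. If the $\ell_j$ are rationally independent, one can take $M=\rho$. Consider the system
\begin{equation}
\dot{\widehat x}=A_p\widehat x+\sum_{j}g_j(w_{i(j)}-1)+B_pu,\qquad
\dot w_i=w_i\lambda_i\dot{\widehat x}+\sigma_i,\qquad \widehat y=C_p\widehat x,
\label{lift}
\end{equation}
with $\widehat x(0)=0$ and $w_i(0)=1$. For $i>\rho$, set respectively
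\begin{equation}
\sigma_i=w_{i'}w_{i''}-w_i\qquad{\rm or}\qquad\sigma_i=1-w_{i'}w_i .
\label{stab}
\end{equation}
These are stabilizing terms of the kind used in \cite{kw2022,cp2024}. The terms $\sigma_1,\ldots,\sigma_\rho$ remain to be chosen. Note that $\dot{\widehat x}$ is affine in the states and the input. Hence (\ref{lift}) takes the form (\ref{model}) with $E=I$ after the initial values are subtracted from the states, provided that these terms are at most quadratic and vanish at the initial point.

The choice $\sigma_1=\cdots=\sigma_\rho=0$ gives an exact model. The next theorem shows that no other model has fewer zero eigenvalues.

\begin{Theorem}\label{theo:1}
Assume that $C_p$ has full column rank, and that the Lie algebra generated by the vector fields $f+B_p\alpha$, $\alpha\in\mathbb{R}^q$, has rank $n$ at the origin. Then every exact model satisfies $\dim\ker A\geq\rho$, so that $s^\rho$ divides $\det(sE-A)$. The model (\ref{lift}), (\ref{stab}) with $\sigma_1=\cdots=\sigma_\rho=0$ is exact and has the characteristic polynomial
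\begin{displaymath}
s^\rho(s+1)^{M-\rho}\det\left(sI-f'(0)\right).
\end{displaymath}
\end{Theorem}

The rank condition holds, for instance, if $(f'(0),B_p)$ is controllable, and a single input may be enough. The competing models need not contain $x$ or the exponentials among their states.

Theorem \ref{theo:1} attaches a cost to heterogeneity. Consider a network (\ref{circuit}) that meets its conditions and has a diode between every two nodes and from every node to ground. If all thermal voltages are equal, then $\rho=n$. If the numbers $1/V_j$ are rationally independent, so are the vectors $\beta_j/V_j$, and $\rho=n(n+1)/2$. The unavoidable zero eigenvalues can thus far outnumber the states of the NDS.

\section{The Order of Stable Approximate Models}

To move the $\rho$ remaining eigenvalues, the difference between $\lambda_i\widehat x$ and an approximation of $\log w_i$ is fed back. The arithmetic means in (\ref{agm}) are linear and need no state, while each geometric mean is the stable equilibrium of one quadratic equation. Accordingly, for each $i\leq\rho$ and a time constant $\mu>0$, add the $J+1$ states
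\begin{equation}
\mu\dot b_{i,j}=a_{i,j-1}b_{i,j-1}-b_{i,j}^2\quad(1\leq j\leq J),\qquad
\mu\dot b_{i,J+1}=\frac{\pi}{2}-b_{i,J}b_{i,J+1}.
\label{chain}
\end{equation}
Here $a_{i,0}=1$, $b_{i,0}=e^{-p}w_i$ and $a_{i,j}=(a_{i,j-1}+b_{i,j-1})/2$ are affine functions of the states, and $b_{i,j}$ starts from the value $b_j(1)$. The loop is closed by
\begin{equation}
\sigma_i=w_i\left[\lambda_i\widehat x+b_{i,J+1}-b_{J+1}(1)\right],\qquad i\leq\rho .
\label{fb}
\end{equation}
The initial point is an equilibrium for $u=0$, and the result is again a QBTI model with $E=I$.

\begin{Theorem}\label{theo:2}
Let Assumption \ref{as:1} hold. For every sufficiently small $\varepsilon$, the system (\ref{lift})--(\ref{fb}) with $p=\log(1/\varepsilon)$ is a stable $\varepsilon$-model once $\mu$ is small enough. Consequently,
\begin{displaymath}
m(\varepsilon)\leq2\rho\log_2\log(1/\varepsilon)+n+M+4\rho .
\end{displaymath}
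\end{Theorem}

For fixed $p$, $\mu$ and $\lambda_i$, the system matrices of this model are affine in $A_p$, $B_p$ and the $g_j$. Unknown conductances and saturation currents therefore enter through a linear fractional transformation, as the parameters do in \cite{zl2024}.

A lower bound requires that the exponentials be visible from outside. The following condition is used, with an integer $k\geq1$.

\begin{Assumption}\label{as:2}
There are constant matrices $S_1$ and $S_2$ such that $u\mapsto\xi=S_1col\{u,y_u\}\in\mathbb{R}^q$ is a local diffeomorphism at $u=0$, and near this point
\begin{equation}
S_2\,col\{u,y_u\}=\phi(\xi),\qquad\phi(\xi)=\sum_j\psi_j\left(e^{\nu_j\xi}-1\right),\qquad{\rm rank}\,\phi'(0)=k .
\label{phi}
\end{equation}
The sum is finite, $\psi_j\in\mathbb{R}^k$, and the $\nu_j$ are real row vectors.
\end{Assumption}

If $B_p$ and $C_p$ are invertible, take $\xi=x_u$. Since $\sum_jg_j(e^{\ell_j\xi}-1)=-A_p\xi-B_pu$, a selection of independent rows gives Assumption \ref{as:2} with
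\begin{equation}
k={\rm rank}\sum_jg_j\ell_j ,
\label{kfull}
\end{equation}
provided that this rank is positive. The assumption may also hold with a single port. For the nonlinear RC ladder used as a benchmark in \cite{Gu2011,kga2022}, one has $u-y_u=e^{40y_u}-1$, which gives $k=1$.

The next lemma measures how far the graph of $\phi$ is from being algebraic. For $\phi(\xi)=e^\xi-1$, an estimate of this order is proved in \cite{cp2003}. No arithmetic condition on the $\nu_j$ is needed in the general case.

\begin{Lemma}\label{lem:measure}
Let $\phi$ be as in (\ref{phi}), and let $a>0$. There is a constant $c$ such that every complex polynomial $P(\xi,w)$ of degree at most $d$, $d\geq2$, whose largest coefficient has modulus one, satisfies
\begin{displaymath}
\max_{\xi\in[-a,a]^q}|P(\xi,\phi(\xi))|\geq\exp(-c\,d^2\log d).
\end{displaymath}
\end{Lemma}

By Lemma \ref{lem:hilbert}, the static data of a model of order $m$ satisfy a polynomial relation whose degree is about $2^{m/k}$. By Lemma \ref{lem:measure}, those of the NDS cannot satisfy it very accurately. This leads to the following bound.

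\begin{Theorem}\label{theo:3}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Then
\begin{displaymath}
m(\varepsilon)\geq\frac k2\left[\log_2\log(1/\varepsilon)-\log_2\log\log(1/\varepsilon)\right]-O(1).
\end{displaymath}
A stable $\varepsilon$-model that is bilinear, that is, has $\Gamma_x=0$, has order at least $[\log(1/\varepsilon)]^{k/(2q)-o(1)}$.
\end{Theorem}

Theorems \ref{theo:2} and \ref{theo:3} give $m(\varepsilon)=\Theta(\log\log(1/\varepsilon))$ under the two assumptions. They also show that the quadratic term saves exponentially many states over any stable bilinear model, such as one obtained by Carleman truncation. For a class of circuits, the two bounds agree in their dependence on the network as well.

\begin{Corollary}\label{coro:1}
Let the network (\ref{circuit}) satisfy Assumption \ref{as:1}, with $B_0=I$ and $y=x$. Let $k\geq1$ be the number of edges in a spanning forest of the graph formed by its diodes, with ground counted as a vertex. If this graph has no cycle, or all ratios $V_i/V_j$ are rational, then $\rho=k$ and
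\begin{displaymath}
\frac k2\leq\liminf_{\varepsilon\to0}\frac{m(\varepsilon)}{\log_2\log(1/\varepsilon)}\leq\limsup_{\varepsilon\to0}\frac{m(\varepsilon)}{\log_2\log(1/\varepsilon)}\leq2k .
\end{displaymath}
\end{Corollary}

One may ask whether condition (b) could be replaced in Theorem \ref{theo:3} by stability at $u=0$ alone. It cannot, because a model is able to switch its stabilizing feedback off outside a very small neighbourhood of the origin.

\begin{Theorem}\label{theo:4}
Let Assumption \ref{as:1} hold. For every $\varepsilon>0$, there is a QBTI model of order $n+M+2\rho$, with $E=I$ and $A$ Hurwitz, that satisfies condition (a) of Definition \ref{def:2} for all admissible inputs.
\end{Theorem}

A Hurwitz matrix $A$ thus says little about an accurate model of an NDS that satisfies both assumptions. At any fixed order, condition (b) must fail at some admissible bias once the error is small enough.

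\section{A Circuit Example}

The circuit studied in \cite{zl2024,kga2022} is
\begin{displaymath}
C_i\dot x_i=u-I_i\left(e^{x_i/V_i}-1\right),\qquad i=1,2 .
\end{displaymath}
As in \cite{zl2024}, take $y=x$, $C_1=20$, $C_2=4$, $V_1=0.04$, $V_2=0.05$ and $I_1=I_2=0.6$. The linearization has the distinct poles $-0.75$ and $-3$ and is controllable, and $\rho=2$. By Theorem \ref{theo:1}, the double zero mentioned in the introduction occurs in every exact model. The lifting of \cite{zl2024} is therefore optimal in this respect, but no exact model of the circuit has all the eigenvalues of its linear part in the open left half plane. The circuit itself is stable, and the factor $1/(s_1+s_2)$ cancels when the second generalized TFM is symmetrized. What cannot be repaired is the singularity of $(s_1+s_2)E-A$ at $s_1=-s_2=\mathbf{i}\omega$, a pair that every real sinusoid excites.

Now let $r=0.3$. Then $e^{x_i/V_i}$ stays in $[1/2,3/2]$, and Assumption \ref{as:1} holds. Assumption \ref{as:2} holds with $k=1$, since $u=I_1(e^{y_1/V_1}-1)$ at equilibrium. Hence $m(\varepsilon)$ lies between $1/2-o(1)$ and $4+o(1)$ times $\log_2\log(1/\varepsilon)$. The table gives the order of (\ref{lift})--(\ref{fb}) and a bound on the static error of its logarithms on $[1/e,e]$. The bounds are evaluated from (\ref{agmerr}) and are not simulation results.

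\begin{center}
\begin{tabular}{c|ccc}
$p$ & $16$ & $32$ & $64$\\ \hline
model order & $24$ & $28$ & $32$\\
bound on $|\Lambda_p-\log|$ & $10^{-12}$ & $2\times10^{-26}$ & $4\times10^{-54}$
\end{tabular}
\end{center}

Two further states per diode roughly double the number of correct digits. The output error also contains a tracking term of order $\mu$, so higher accuracy calls for faster auxiliary states.

\section{Conclusions}

Stable QBTI modelling has been studied for an NDS with exponential elements. With a measured state and a Lie rank condition, the number of zero eigenvalues forced on an exact model equals the rational rank of the exponents. For a contractive NDS whose exponentials are statically visible, stability over the operating range and a uniform error $\varepsilon$ are achieved with $\Theta(\log\log(1/\varepsilon))$ states, and not with fewer.

Several issues remain. The constant in Corollary \ref{coro:1} is known only within a factor of four. When $k<\rho$, as for a large network with one port, we do not know whether the leading coefficient must grow with $\rho$. It would also be useful to know the least order when the coefficients and the stiffness of the model are bounded.

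\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix. Proofs of the Technical Results}

\pf{Lemma \ref{lem:agm}}
For $w\in\mathcal{W}$ we have $b_0<1$. Put $\tau_j=\log(a_j/b_j)\geq0$. Then $\tau_0\leq2p$, and
\begin{displaymath}
\tau_{j+1}=\log\cosh(\tau_j/2)\leq\min\{\tau_j/2,\;\tau_j^2/8\}.
\end{displaymath}
The first bound gives $\tau_j\leq1$ after $\lceil\log_2p\rceil+1$ steps. The second, applied in the remaining $\lceil\log_2p\rceil$ steps, gives $\tau_J\leq8^{1-p}$. The AGM $\bar a$ of $1$ and $b_0$ lies between $b_J$ and $a_J$, so $1\leq\bar a/b_J\leq\exp(8^{1-p})$. By Gauss' formula and a classical inequality for the complete elliptic integral \cite[(19.8.5), (19.9.2)]{dlmf},
\begin{displaymath}
\log\frac4{b_0}\leq\frac{\pi}{2\bar a}\leq\Big(1+\frac{b_0^2}4\Big)\log\frac4{b_0}.
\end{displaymath}
Hence $b_{J+1}(w)-(p+\log4-\log w)$ lies between zero and the bound in (\ref{agmerr}). Subtracting its values at $w$ and at $1$ proves (\ref{agmerr}).

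Both means are concave and increasing in their arguments. By induction $b_J$ is positive and concave on $(0,\infty)$, so $\Lambda_p$ is concave. As $\gamma$ is arbitrary, $\Lambda_p\to\log$ pointwise on $(0,\infty)$. When differentiable concave functions converge on an open interval to a differentiable function, their derivatives converge uniformly on compact subsets \cite[Theorem 25.7]{Rockafellar1970}. This gives the last claim. \eop

\pf{Theorem \ref{theo:1}}
In (\ref{lift}), replace $w_i$ by the coordinate $\eta_i=\log w_i-\lambda_i\widehat x$. Then $\dot\eta_i=\sigma_i/w_i$, and
\begin{equation}
\dot{\widehat x}=f(\widehat x)+B_pu+\sum_jg_je^{\ell_j\widehat x}\left(e^{\eta_{i(j)}}-1\right).
\label{a:x}
\end{equation}
For $i>\rho$, the two cases of (\ref{stab}) become
\begin{equation}
\dot\eta_i=e^{\eta_{i'}+\eta_{i''}-\eta_i}-1\qquad{\rm or}\qquad\dot\eta_i=w_{i'}\left(e^{-\eta_{i'}-\eta_i}-1\right).
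\label{a:eta}
\end{equation}
If $\sigma_1=\cdots=\sigma_\rho=0$, then $\eta\equiv0$ and $\widehat x=x$. The linearization is block triangular and has the stated characteristic polynomial. It remains to prove the bound for an arbitrary exact model.

\emph{Step 1: removal of the algebraic equations.} After constant changes of coordinates and equations, $E=diag\{I,0\}$ and the lower right block of $A$ is invertible. The implicit function theorem reduces the model to $\dot z_1=F(z_1,u)$, $\widehat y=H(z_1,u)$, with Nash maps $F$ and $H$ that vanish at the origin. The matrix $A_0=\partial F/\partial z_1(0,0)$ is a Schur complement in $A$, so $\dim\ker A_0=\dim\ker A$. Let $\mathcal{N}$ be the ring of Nash germs at $z_1=0$.

\emph{Step 2: the exponentials are Nash functions of the model state.} For a small constant input $\alpha$, let $L_\alpha$ be the Lie derivative along $f+B_p\alpha$ in the NDS, and along $F(\cdot,\alpha)$ in the model. Call $h\in\mathcal{N}$ a \emph{match} of an analytic germ $\varphi$ at $x=0$ if $(L\varphi)(0)=(Lh)(0)$ for every finite product $L$ of these operators, including the empty product. By Taylor expansion in the durations, this means that $\varphi$ and $h$ agree along the responses to small and sufficiently short piecewise constant inputs. Matching therefore respects sums, products, reciprocals of germs that are nonzero at the origin, and each $L_\alpha$.

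Let $\mathcal{R}$ be the algebra of germs that have a match. Using inputs whose last value is zero, we see that $H(\cdot,0)$ matches $C_px$. Thus $x_1,\ldots,x_n\in\mathcal{R}$. Choose vector fields $Y_1,\ldots,Y_n$ in the Lie algebra that are independent at the origin. They map $\mathcal{R}$ into itself, so the matrix $[Y_jx_i]$ and its inverse have entries in $\mathcal{R}$. Consequently each $\partial/\partial x_i$ maps $\mathcal{R}$ into itself. The entries of $f=L_0x$ belong to $\mathcal{R}$. Since the $\ell_j$ are distinct and nonzero, there is for each $j$ a differential operator with constant coefficients that sends $f$ to $g_je^{\ell_jx}$. It follows that $e^{\pm\ell_jx}\in\mathcal{R}$, and hence $e^{\lambda_ix}\in\mathcal{R}$. Let $X=(X_1,\ldots,X_n)$ and $W=(W_1,\ldots,W_\rho)$ be matches of $x$ and of $(e^{\lambda_1x},\ldots,e^{\lambda_\rho x})$.

\emph{Step 3: an invariant manifold.} The matches of zero form an ideal $\mathcal{I}$ of $\mathcal{N}$. It is invariant under all $L_\alpha$, and it contains every invariant ideal whose elements vanish at the origin. We use the following observation, which is in the spirit of \cite{Seidenberg1967}.

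$(\ast)$ If $\mathcal{S}\subset\mathcal{N}$ is invariant under all $L_\alpha$, and the differentials of its elements at the origin span a space of dimension less than $l$, then all $l\times l$ Jacobian minors of elements of $\mathcal{S}$ belong to $\mathcal{I}$.

Indeed, these minors vanish at the origin. They generate an invariant ideal, because the Lie derivative of $dh_1\wedge\cdots\wedge dh_l$ is the sum of the forms in which one $h_j$ is replaced by $L_\alpha h_j$.

Choose $v_1,\ldots,v_l\in\mathcal{I}$ whose differentials at the origin are a basis of those of $\mathcal{I}$. Complete them to Nash coordinates $(\zeta,v)$, and let $\mathcal{V}=\{v=0\}$. For $h\in\mathcal{I}$, apply $(\ast)$ to the minors of $(h,v_1,\ldots,v_l)$. This gives $\partial h/\partial\zeta_j\in\mathcal{I}$. By iteration all $\zeta$-derivatives of $h$ vanish at the origin, so $h$ vanishes on $\mathcal{V}$. Conversely, a germ that vanishes on $\mathcal{V}$ belongs to $\mathcal{I}$, because the responses stay in $\mathcal{V}$. Since $L_0v_j\in\mathcal{I}$, the field $F(\cdot,0)$ is tangent to $\mathcal{V}$.

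\emph{Step 4: independent first integrals.} We claim that $\partial(X,W)/\partial\zeta$ has rank $n+\rho$ at the origin. By (\ref{plant}) and matching, the set $\mathbb{R}[X,W_1^{\pm1},\ldots,W_\rho^{\pm1}]+\mathcal{I}$ is invariant under all $L_\alpha$. If the claim fails, its differentials at the origin span a space of dimension less than $n+\rho+l$. Then $(\ast)$, applied to the minors of $(X,W,v)$, shows that $\partial(X,W)/\partial\zeta$ has rank less than $n+\rho$ everywhere on $\mathcal{V}$. Nash functions with dependent differentials are algebraically dependent, so $P(X,W)\in\mathcal{I}$ for some polynomial $P\neq0$. All iterated Lie derivatives of $P(x,e^{\lambda_1x},\ldots,e^{\lambda_\rho x})$ then vanish at the origin, and the rank condition makes this function identically zero. This is impossible, because distinct monomials in the $e^{\lambda_ix}$ have distinct exponents and are thus linearly independent over the polynomials. The claim follows.

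The $\rho$ functions $\log W_i-\lambda_iX$ therefore have independent differentials on $\mathcal{V}$ at the origin. Their derivatives $L_0W_i/W_i-\lambda_iL_0X$ match $\lambda_if-\lambda_if=0$, and so vanish on $\mathcal{V}$. Differentiating this identity at the origin gives $\rho$ independent left null vectors for the restriction of $A_0$ to the tangent space of $\mathcal{V}$, which is an invariant subspace. Hence $\dim\ker A_0\geq\rho$. \eop

\pf{Theorem \ref{theo:2}}
Choose $\gamma$ such that $|\lambda_ix|\leq\gamma-1$ on $\mathcal{X}$ for all $i$, and let $\mathcal{W}$ be as in Lemma \ref{lem:agm}. Constants written $c_p$ may depend on $p$, but not on $\mu$, the time or the input. Constants written $c$ do not depend on $p$ either.

\emph{Step 1: propagation of errors.} Suppose that on a time interval starting at zero, $\widehat x\in\mathcal{X}$ and $|\eta_i|\leq\delta\leq2^{-M}$ for $i\leq\rho$. In (\ref{a:eta}), $\eta_i$ starts from zero and always moves towards $\eta_{i'}+\eta_{i''}$ or $-\eta_{i'}$. By induction, $|\eta|\leq2^M\delta$. The last term of (\ref{a:x}) is then bounded by $c\delta$. Assumption \ref{as:1} and the convexity of $\mathcal{X}$ give
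\begin{equation}
|\eta(t)|\leq2^M\delta,\qquad\|\widehat x(t)-x(t)\|\leq c\delta
\label{a:prop}
\end{equation}
on this interval, whatever its length.

\emph{Step 2: accuracy.} Write (\ref{chain}) as $\mu\dot{\mathbf b}_i=\Phi(\mathbf b_i,w_i)$. The vector $\mathbf b(w)=col\{b_1(w),\ldots,b_{J+1}(w)\}$ satisfies $\Phi(\mathbf b(w),w)=0$. The deviation $\widetilde{\mathbf b}_i=\mathbf b_i-\mathbf b(w_i)$ starts from zero and obeys
\begin{equation}
\dot{\widetilde{\mathbf b}}_i=\mu^{-1}\Phi\big(\mathbf b(w_i)+\widetilde{\mathbf b}_i,w_i\big)-\mathbf b'(w_i)\dot w_i .
\label{a:b}
\end{equation}
At $(\mathbf b(w),w)$, the matrix $\partial\Phi/\partial\mathbf b$ is lower triangular with a negative diagonal. After a constant diagonal scaling, its symmetric part is therefore uniformly negative definite for $w\in\mathcal{W}$ and $\|\widetilde{\mathbf b}_i\|\leq r_p$, for some $r_p>0$. Norms of $\widetilde{\mathbf b}_i$ are taken in the scaled coordinates.

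Consider the compact set defined by $\widehat x\in\mathcal{X}$, $|\eta|\leq1$ and $\|\widetilde{\mathbf b}_i\|\leq r_p$. On this set $w_i\in\mathcal{W}$ and $|\dot w_i|\leq c_p$. As long as the solution stays there, (\ref{a:b}) gives $\|\widetilde{\mathbf b}_i\|\leq c_p\mu$. By (\ref{fb}),
\begin{equation}
\dot\eta_i=-\eta_i+\left[\log w_i-\Lambda_p(w_i)\right]+\widetilde b_{i,J+1},\qquad i\leq\rho .
\label{a:fb}
\end{equation}
Take $\mu$ so small that $c_p\mu<r_p$ and $|\widetilde b_{i,J+1}|\leq e^{-2p}$. Lemma \ref{lem:agm} then gives $|\eta_i|\leq\delta$ for $i\leq\rho$, with $\delta=O(pe^{-2p})$. For large $p$, the bounds (\ref{a:prop}) keep the solution away from the boundary of the compact set. It thus exists, and satisfies all these bounds, for every $t\geq0$. With $p=\log(1/\varepsilon)$ the output error is $O(\varepsilon^2\log(1/\varepsilon))$, which proves (a) for small $\varepsilon$.

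\emph{Step 3: stability.} Let $\mathcal{T}$ be the compact set defined by $\widehat x\in\mathcal{X}$, $|\eta|\leq2^M\delta$ and $\|\widetilde{\mathbf b}_i\|\leq c_p\mu$, which contains the solution. Let $\mathcal{J}$ be the Jacobian matrix of the model in the coordinates $((\widehat x,\eta),\widetilde{\mathbf b})$, with blocks $\mathcal{J}_{11},\mathcal{J}_{12},\mathcal{J}_{21},\mathcal{J}_{22}$. By (\ref{a:x}), (\ref{a:eta}), (\ref{a:fb}) and the last claim of Lemma \ref{lem:agm},
\begin{displaymath}
\mathcal{J}_{11}=\begin{bmatrix}f'(\widehat x)&N_1(\widehat x)\\0&N_2(\widehat x)\end{bmatrix}+o(1)
\end{displaymath}
uniformly on $\mathcal{T}$ as $p\to\infty$. Here $N_1$ and $N_2$ are bounded and independent of $p$, and $N_2$ is lower triangular with diagonal entries at most $-e^{-\gamma}$. A diagonal scaling gives one Lyapunov matrix $\Pi_2$ for all $N_2(\widehat x)$. After $\Pi_2$ is multiplied by a large number, $diag\{\Pi,\Pi_2\}$ is a uniform strict Lyapunov matrix for the displayed triangular matrices. It is then also one for $\mathcal{J}_{11}$ when $p$ is large.

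Fix such a $p$. The block $\mathcal{J}_{12}$ is constant. Since $\Phi(\mathbf b(w),w)\equiv0$, the derivative of $\Phi(\mathbf b(w)+\widetilde{\mathbf b}_i,w)$ with respect to $w$ is bounded by $c_p\mu$ on $\mathcal{T}$. Thus (\ref{a:b}) gives $\|\mathcal{J}_{21}\|\leq c_p$. It also gives $\mathcal{J}_{22}+\mathcal{J}_{22}^T\preceq[c_p-1/(c_p\mu)]I$. For small $\mu$, a Schur complement argument shows that $diag\{\Pi,\Pi_2,I\}$ is a uniform strict Lyapunov matrix for $\mathcal{J}$ on $\mathcal{T}$, for all $\|u\|\leq r$.

Under a constant input, the velocity of the solution satisfies the linear equation with matrix $\mathcal{J}$, and so decays exponentially. The solution therefore converges to an equilibrium in $\mathcal{T}$, where $\mathcal{J}$ is Hurwitz. The eigenvalues at an equilibrium do not depend on the coordinates, so (b) holds. Finally, the order is $n+M+\rho(J+1)$, and $J+1\leq2\log_2p+4$. \eop

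\pf{Lemma \ref{lem:measure}}
Put $G(\xi)=P(\xi,\phi(\xi))$. We find a complex point of size $O(d)$ at which $G$ is not very small, and then return to the real cube. We use the standard fact that the coefficients of a polynomial of degree at most $d$ are bounded by $c^d$ times its maximum on a fixed real box.

\emph{Step 1: the values of $\phi$ recur.} Since $\phi'(0)$ is onto, the implicit function theorem gives a number $a_1>0$ with the following property. Whenever $|w|\leq a_1$ and $|\zeta_j-1|\leq a_1$ for all $j$, the equation $\sum_j\psi_j(\zeta_je^{\nu_j\xi}-1)=w$ has a complex solution with $|\xi|\leq1$. For $\zeta_j=e^{\mathbf{i}\nu_j\tau}$ with $\tau\in\mathbb{R}^q$, its left side is $\phi(\xi+\mathbf{i}\tau)$. By almost periodicity, the set of $\tau$ with $|e^{\mathbf{i}\nu_j\tau}-1|\leq a_1$ for all $j$ meets every cube of some fixed size. Hence there is a constant $K_0\geq1$ such that, for all $t\in\mathbb{R}^q$ and $|w|\leq a_1$,
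\begin{equation}
\phi(\xi)=w\quad\mbox{for some $\xi\in\mathbb{C}^q$ with }|\xi-\mathbf{i}t|\leq K_0 .
\label{a:rec}
\end{equation}

\emph{Step 2: a point at which $G$ is not small.} Choose $w_0\in[-a_1,a_1]^k$ such that $P_0(t)=P(\mathbf{i}t,w_0)$ has maximum modulus at least $c^{-d}$ on $[-1,1]^q$. Put $K=100\cdot2^{q+2}K_0$, $R=Kd$ and
\begin{displaymath}
Q(t)=P_0(t)\prod_{l=1}^q\left(1-t_l^2/R^2\right)^d .
\end{displaymath}
Let $Q_0\geq c^{-d}$ be the maximum of $|Q|$ on $[-R,R]^q$, attained at $t^*$. Fix all coordinates but the $l$-th. By Chebyshev's inequality, the maximum of $|P_0|$ on $[-R,R]$ is at most $4^d$ times its maximum on $[-R/2,R/2]$, where the $l$-th weight is at least $(3/4)^d$. Therefore $Q_0\leq[(16/3)(1-(t_l^*/R)^2)]^dQ_0$, which gives $|t^*|<0.91R$.

The degree of $Q$ in each variable is at most $3d$. A polynomial of this degree that is bounded by one on $[-R,R]$ is bounded by $e^{3d|{\rm Im}\,\vartheta|}$ at $R\cos\vartheta$, by Bernstein's lemma. The function $\arccos$ has Lipschitz constant less than $3$ on the disc of radius $0.92$. Applying these facts to one variable at a time, we get $|Q|\leq2^qQ_0$ on the complex polydisc $|t-t^*|\leq R/(100d)=K/100$. The Schwarz lemma now gives
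\begin{displaymath}
|Q(t)-Q(t^*)|\leq2^{q+1}Q_0\cdot100K_0/K=Q_0/2\qquad{\rm for}\quad|t-t^*|\leq K_0 .
\end{displaymath}
At these points the weight has modulus at most $2^{qd}$, so $|P_0(t)|\geq c^{-d}$. By (\ref{a:rec}), one of them satisfies $\phi(\mathbf{i}t)=w_0$. For $\xi_0=\mathbf{i}t$ we thus have
\begin{equation}
|\xi_0|\leq Kd,\qquad|G(\xi_0)|\geq c^{-d}.
\label{a:point}
\end{equation}

\emph{Step 3: return to the real cube.} Let $T$ be the sum of the Taylor terms of $G$ at the origin of total degree less than $N$. The coefficient bound gives a constant $c_1\geq1$, independent of $N$ and $d$, with $|T(\xi_0)|\leq(c_1d)^N\max_{[-a,a]^q}|T|$. Put $R_1=2d\max\{K,ac_1\}$. For $|\xi|\leq R_1$ we have $|G(\xi)|\leq e^{c_2d^2}$ with a constant $c_2$. Cauchy's estimates on complex lines through the origin give
\begin{displaymath}
|G(\xi)-T(\xi)|\leq2\left(|\xi|/R_1\right)^Ne^{c_2d^2}\qquad{\rm for}\quad|\xi|\leq R_1/2 .
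\end{displaymath}
Using this at $\xi_0$ and on the cube, we obtain
\begin{displaymath}
|G(\xi_0)|\leq(c_1d)^N\max_{[-a,a]^q}|G|+2^{2-N}e^{c_2d^2}.
\end{displaymath}
Take $N$ to be a large constant multiple of $d^2$. The last term is then at most half of the lower bound in (\ref{a:point}), and the lemma follows. \eop

\pf{Theorem \ref{theo:3}}
Consider a stable $\varepsilon$-model of order $m$ with $\varepsilon\leq1$. For each constant admissible $u$, condition (b) at $s=0$ shows that $A_u$ is invertible. Thus $(z_u,u)$ belongs to the set $\mathcal{Z}$ of Lemma \ref{lem:hilbert} defined by the equilibrium equations. Define the linear map
\begin{displaymath}
S(z,u)=col\{S_1,S_2\}\,col\{u,\,Cz+Du\}\in\mathbb{C}^{q+k}.
\end{displaymath}
For $d=\lceil(q+k)2^{m/k}\rceil$,
\begin{displaymath}
\binom{d+q+k}{q+k}\Big/\binom{d+q}{q}=\prod_{l=1}^k\frac{d+q+l}{q+l}>\Big(\frac d{q+k}\Big)^k\geq2^m .
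\end{displaymath}
By Lemma \ref{lem:hilbert}, some nonzero polynomial $P$ on $\mathbb{C}^{q+k}$ of degree at most $d$ vanishes on $S(\mathcal{Z})$. Scale it so that its largest coefficient has modulus one.

By Assumption \ref{as:2}, there is an $a>0$, independent of the model, such that every $\xi\in[-a,a]^q$ comes from a constant admissible input $u$ for which (\ref{phi}) holds. Letting $t\to\infty$ in condition (a) shows that $S(z_u,u)$ is within $c\varepsilon$ of $(\xi,\phi(\xi))$. Both points lie in a fixed ball, on which the gradient of $P$ is bounded by $c^d$. Hence $|P(\xi,\phi(\xi))|\leq c^d\varepsilon$ on the cube, and Lemma \ref{lem:measure} gives
\begin{displaymath}
\log(1/\varepsilon)\leq c\,d^2\log d\leq c\,(m+1)\,4^{m/k}.
\end{displaymath}
If $m>k\log_2\log(1/\varepsilon)$, the first claim is trivial. Otherwise it follows by taking logarithms.

If $\Gamma_x=0$, then $A_u$ is affine in $u$ and $z_u=-A_u^{-1}Bu$. For $P$ of degree at most $d$, the function $(\det A_u)^dP(S(z_u,u))$ is a polynomial in $u$ of degree at most $(m+1)d$. Such polynomials form a space of dimension at most $(m+1)^q\binom{d+q}{q}$. The above argument thus applies with $(m+1)^q$ in place of $2^m$. It gives $\log(1/\varepsilon)\leq c(m+1)^{2q/k}\log(m+2)$, which is the second claim. \eop

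\pf{Corollary \ref{coro:1}}
For the network (\ref{circuit}), $\sum_jg_j\ell_j=-C_0^{-1}\sum_j(I_j/V_j)\beta_j\beta_j^T$. The weights are positive, so the rank in (\ref{kfull}) equals the rank of the incidence matrix of the diodes, which is $k$. If the graph has no cycle, there are $k$ vectors $\beta_j/V_j$ and they are linearly independent. If the ratios $V_i/V_j$ are rational, these vectors are rational up to one common factor, so their rational and real ranks agree. In both cases $\rho=k$, and Theorems \ref{theo:2} and \ref{theo:3} apply. \eop

\pf{Theorem \ref{theo:4}}
Use (\ref{lift}) and (\ref{stab}). For each $i\leq\rho$, write $\xi_i=\lambda_i\widehat x$ and add two states, with $h_i(0)=0$, $\chi_i(0)=1$ and a gain $K>0$:
\begin{displaymath}
\dot h_i=2\xi_i\dot\xi_i+\xi_i^2-h_i,\qquad\dot\chi_i=\chi_i(1-\chi_i-Kh_i),\qquad\sigma_i=\chi_i(1+\xi_i-w_i).
\end{displaymath}
This is a QBTI model of order $n+M+2\rho$. Along its solutions $h_i=\xi_i^2$ and $0<\chi_i\leq1$, while
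\begin{displaymath}
\dot\eta_i=\chi_i\left[(1+\xi_i)e^{-\xi_i}e^{-\eta_i}-1\right].
\end{displaymath}
As long as $\widehat x\in\mathcal{X}$ and $|\eta|\leq1$, the right derivative of $|\eta_i|$ is at most $\chi_i(c_3h_i-|\eta_i|/2)$, with a constant $c_3$ independent of $K$. The right derivative of $|\eta_i|+c_3\chi_i/K$ is then at most $\chi_i(c_3/K-|\eta_i|/2)$. This sum starts from $c_3/K$ and decreases whenever it exceeds $3c_3/K$. Thus $|\eta_i|\leq3c_3/K$. For large $K$, the bounds (\ref{a:prop}) keep $\widehat x$ inside $\mathcal{X}$ and $|\eta|$ below one for all times, and give (a). In the coordinates $(\widehat x,\eta,h_i-\xi_i^2,\chi_i-1)$, the linearization at rest is block triangular. Its eigenvalues are $-1$ and those of $f'(0)$, which is Hurwitz by Assumption \ref{as:1}. \eop

\end{document}
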